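# Proper Learning of k-term DNF Formulas from Positive Samples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Liśkiewicz and Reischuk have shown that, for fixed $k$, $k$-term DNF formulas can be learned properly, in polynomial time and without false positives, from positive samples of a $q$-bounded distribution. We give a short, self-contained proof based on a simpler learner. It consists of two propositional observations and one union bound. The number of samples drops from polynomial to logarithmic in the number of variables.

## 1 Introduction

A steganographer who wants to imitate an unknown channel sees only documents that the channel has produced. She must never send a document that it could not produce, and she needs a description of the channel that allows her to embed messages. For channels described by $k$-term DNF formulas, these needs lead to a learning problem with three constraints: all samples are positive, the hypothesis has no false positives, and the hypothesis is again a $k$-term DNF formula.

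Ernst, Liśkiewicz and Reischuk [3, Theorem 1] have solved this problem in polynomial time for every fixed $k$ and all $q$-bounded distributions. For $n$ variables, error $\varepsilon$ and failure probability $\delta$, their learner draws at most

$$\sigma := \varepsilon^{-1} q\,k\,2^{3k+1}\left((2n)^{k+1}+\ln(2/\delta)\right)+48\,\varepsilon^{-2}\ln\left(2^{k^2+2}/\delta\right)$$

samples. This paper gives a simpler proof of that result.

**Known Results and Techniques.** A $k$-term DNF formula can be learned from positive samples by a $k$-CNF hypothesis, whereas distribution-free proper learning is infeasible for $k\ge2$ unless $RP=NP$ [8,11]. For $q$-bounded distributions, Flammini, Marchetti-Spaccamela and Kučera [4] generate candidate monomials and select $k$ of them. For general $k$ their selection uses negative samples. Positive samples were known to suffice for $k=2$ [4] and for monotone formulas [7,9].

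The learner of [3] first computes a $k$-CNF formula $\psi$ that implies the target. It then enumerates maximal monomials inside $\psi$ by a pruned search, whose description and analysis are deferred to a full version. Structural lemmas bound the number of maximal monomials and the influence of regions that $\psi$ covers only in a scattered way. A second sample is used to select the hypothesis. A later account by Liśkiewicz, Lutter and Reischuk [6] states the result for relative error. We have consulted only its abstract, so our detailed comparison refers to [3].

**Our Contribution.** We obtain all the guarantees of [3, Theorem 1] with a different learner, which rests on two observations.

1. Any monomial of a non-redundant target that lies inside $\psi$ can be read off the samples after guessing at most $k-1$ literals. This holds whatever $\psi$ looks like elsewhere, so neither maximal monomials nor scattered regions have to be analyzed.
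2. Among hypotheses without false positives, the one with the most satisfying assignments misses the fewest. Hence the selection needs no statistical test.

**Table 1.** The two proofs, for fixed $k$ and $\delta$.

| | Ernst et al. [3] | This paper |
|---|---|---|
| Candidates | pruned search for maximal monomials | explicit list |
| Why the list suffices | Lemmas 1–6 of [3] | Lemmas 2 and 3 below |
| Selection | test on a second sample | largest support |
| Samples | $O(q\,n^{k+1}/\varepsilon+1/\varepsilon^2)$ | $O(q\log(2n)/\varepsilon)$ |

Several ingredients are borrowed. The plan of listing candidates and then selecting among them is from [4]. The use of $\psi$ to exclude false positives is from [3], and our Lemma 3 is a variant of their Lemma 5 with a direct proof. Isolating one monomial by falsifying a literal in each of the others is a classical device, used in query learning [1], by Blum and Singh [2], and for monotone formulas [7,9]. The monomial $R^*$ defined below is the one that Hellerstein, Kletenik, Sellie and Servedio [5] associate with a *seed*. Our contribution is to combine these ideas through the two observations above. The proof of the theorem uses no result of these papers.

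## 2 Preliminaries

Let $n,k\ge1$. For a Boolean formula $\varphi$ on $n$ variables, $\mathtt{sat}(\varphi)\subseteq\{0,1\}^n$ is its set of satisfying assignments, also called its *support*. We write $\varphi\models\psi$ if $\mathtt{sat}(\varphi)\subseteq\mathtt{sat}(\psi)$.

A *monomial* is a possibly empty conjunction of literals. We identify it with its set of literals, so that $M\cup R$ is the conjunction of $M$ and $R$. A monomial $M$ is satisfiable exactly if it contains no complementary pair of literals. In that case $|\mathtt{sat}(M)|=2^{n-|M|}$, and the only literals implied by $M$ are its own.

A *$k$-clause* is a disjunction of at least one and at most $k$ literals, where tautologies are allowed. There are at most $(2n)^k$ such clauses, since each can be listed as a $k$-tuple of literals with repetitions.

A *$k$-term DNF formula* is a disjunction of at most $k$ monomials, the empty disjunction being false. It is *non-redundant* if each of its monomials has a satisfying assignment that satisfies none of the others. Deleting superfluous monomials one at a time makes any DNF formula non-redundant without changing its support.

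A distribution $D$ is *$q$-bounded* if $D(x)\le q\,D(y)$ for all $x,y$ in its support. The learner is given $q\ge1$ and $\varepsilon,\delta\in(0,1)$. It receives independent samples from an unknown $q$-bounded distribution $D$ with support $\mathtt{sat}(\varphi)$, where $\varphi$ is an unknown $k$-term DNF formula. It *learns properly without false positives* if it always outputs a $k$-term DNF formula $\varphi'$ with $\varphi'\models\varphi$, and

$$\Pr\left[\,D\big(\mathtt{sat}(\varphi)\setminus\mathtt{sat}(\varphi')\big)\ge\varepsilon\,\right]\le\delta .$$

## 3 Learning k-term DNF from a Single Positive Sample Sequence

Throughout, $\varphi=M_1\vee\dots\vee M_t$ with $1\le t\le k$ is a non-redundant representation of the target.

**Computing Candidate Monomials.** This part involves no probability. Fix any sequence of samples from $\mathtt{sat}(\varphi)$.

**Definition 1.** *Let $\psi$ be the conjunction of all $k$-clauses that are true in every sample. For a monomial $R$, let $R^*$ be the set of all literals that are true in every sample satisfying $R$. A monomial $M$ is a* candidate *if*

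$$M\models\psi\qquad\text{and}\qquad M\cup R=R^*\ \text{ for some monomial } R \text{ with } |R|\le k-1 .$$

The first lemma shows that candidates have no false positives.

**Lemma 1.** *It holds $\psi\models\varphi$.*

*Proof.* Let $y$ falsify $\varphi$. From each $M_j$ choose a literal that is false in $y$. The disjunction of these literals is a $k$-clause implied by $\varphi$. It is therefore true in every sample and belongs to $\psi$. Since $y$ falsifies this clause, $y$ falsifies $\psi$. □

The second lemma shows that, for the monomials of the target, the first condition on candidates implies the other one.

**Lemma 2.** *If $M_i\models\psi$, then $M_i$ is a candidate.*

*Proof.* Let $x$ satisfy $M_i$ and no other monomial of $\varphi$. From each $M_j$ with $j\ne i$ choose a literal that is false in $x$, and let $R$ consist of the negations of these literals. Then $|R|\le k-1$, and $x$ satisfies $M_i\cup R$. We claim that $M_i\cup R=R^*$.

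A sample satisfying $R$ falsifies every $M_j$ with $j\neq i$, so it satisfies $M_i$. Thus $M_i\cup R\subseteq R^*$.

Conversely, let $\ell\in R^*$. The $k$-clause $\ell\vee\bigvee_{r\in R}\neg r$ is true in every sample, so it belongs to $\psi$ and is implied by $M_i$. This means that $M_i\cup R\models\ell$. Since $M_i\cup R$ is satisfiable, it contains $\ell$. □

**The Learner.** We select among the candidates by counting.

> **Input:** $\varepsilon,\delta,k,q$, sampling oracle $EX$
> **Output:** hypothesis $\varphi'$
>
> 1. Draw $N:=\left\lceil\varepsilon^{-1}q\,k\,2^k\ln\left((4n)^k/\delta\right)\right\rceil$ samples using $EX$.
> 2. List all candidates.
> 3. Among all disjunctions of at most $k$ candidates, return one with the largest number of satisfying assignments.

**Algorithm 1.** `Largest-DNF`$(\varepsilon,\delta,k,q,EX)$

**Theorem 1.** *For every fixed $k$, Algorithm 1 properly learns $k$-term DNF formulas without false positives over $q$-bounded distributions. It uses $N\le\sigma$ positive samples, and its running time is polynomial in $(1/\varepsilon,1/\delta,n,q)$.*

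**Correctness Proof.** Let $p:=\max_x D(x)$. Every element of $\mathtt{sat}(\varphi)$ has probability between $p/q$ and $p$.

**Definition 2.** *A monomial $M\models\varphi$ is* heavy *if $p\,|\mathtt{sat}(M)|\ge\varepsilon/k$.*

**Lemma 3.** *For each fixed heavy monomial $M$ it holds $\Pr[M\not\models\psi]\le 2^{-k}\delta$.*

*Proof.* Let $K$ be a $k$-clause not implied by $M$. Then $M\wedge\neg K$ is a satisfiable monomial with at most $|M|+k$ literals, and it implies $\varphi$. So a single sample falsifies $K$ with probability at least

$$\frac pq\cdot 2^{-k}\,|\mathtt{sat}(M)|\ \ge\ \frac{\varepsilon}{q\,k\,2^k}.$$

Hence $K$ belongs to $\psi$ with probability at most $\exp\left(-N\varepsilon/(qk2^k)\right)\le\delta/(4n)^k$. The claim follows by summing over the at most $(2n)^k$ choices of $K$. □

*Proof of Theorem 1.* The output $\varphi'$ has at most $k$ monomials, and by Lemma 1 it always satisfies $\varphi'\models\psi\models\varphi$.

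*Error.* By Lemma 3, with probability at least $1-k2^{-k}\delta\ge1-\delta$ every heavy $M_i$ implies $\psi$. Assume that this happens. By Lemma 2 all heavy $M_i$ are candidates, so their disjunction $\varphi_h$ is among the formulas compared in step 3. Thus $|\mathtt{sat}(\varphi')|\ge|\mathtt{sat}(\varphi_h)|$. Both supports are subsets of $\mathtt{sat}(\varphi)$, and therefore

$$
\begin{aligned}
D\big(\mathtt{sat}(\varphi)\setminus\mathtt{sat}(\varphi')\big)
&\le p\,|\mathtt{sat}(\varphi)\setminus\mathtt{sat}(\varphi')|\\
&\le p\,|\mathtt{sat}(\varphi)\setminus\mathtt{sat}(\varphi_h)|
\ \le \sum_{M_i\text{ not heavy}}p\,|\mathtt{sat}(M_i)|\ <\ \varepsilon .
\end{aligned}
\tag{1}
$$

*Time.* The formula $\psi$ and the $O(n^{k-1})$ sets $R^*$ with $|R|\le k-1$ are computed directly from the samples in time $O(Nn^k)$. The solutions $M$ of $M\cup R=R^*$ arise from $R^*$ by deleting a subset of $R$, so there are at most $2^{k-1}$ for each $R$. To test $M\models\psi$, check for each clause $K$ of $\psi$ that $M\wedge\neg K$ contains a complementary pair.

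Step 3 compares $O(n^{k(k-1)})$ disjunctions. The support of each is counted by inclusion–exclusion, with fewer than $2^k$ summands that are, up to sign, support sizes of monomials. The total time is $O(Nn^k+n^{k^2})$.

*Samples.* Rounding up in step 1 costs at most a factor of 2, and $\ln\left((4n)^k\right)\le2\ln\left((2n)^k\right)\le(2n)^{k+1}$. Hence

$$N\le\varepsilon^{-1}q\,k\,2^{k+1}\left((2n)^{k+1}+\ln(1/\delta)\right)\le\sigma. \qquad\square$$

**Two Supplements.** Neither of the following remarks is needed for Theorem 1.

*Relative error.* Since $p\ge1/|\mathtt{sat}(\varphi)|$, inequality (1) also gives $|\mathtt{sat}(\varphi)\setminus\mathtt{sat}(\varphi')|<\varepsilon\,|\mathtt{sat}(\varphi)|$. So on the same event the relative error is below $\varepsilon$ as well.

*A smaller exponent.* The exponent $k^2$ in the running time can be replaced by $2k$ by shortening the candidate list as in [3]. A *prime implicant* of a formula is a satisfiable monomial that implies the formula while no proper submonomial does. Here we use one published fact: a $k$-term DNF formula has at most $2^k-1$ prime implicants (see [10]).

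Before step 3, discard all candidates that are not prime implicants of $\psi$. Of the distinct remaining ones keep the $2^k-1$ shortest, or all if there are fewer. Testing primality takes $O(n)$ implication tests per candidate, so the time becomes $O(Nn^k+n^{2k})$.

For correctness, we may assume that the $M_i$ are prime implicants of $\varphi$: shorten each to a prime implicant and then delete superfluous ones. By Lemma 3, with probability at least $1-\delta$ all heavy prime implicants of $\varphi$ imply $\psi$. In that case every heavy $M_i$ is a candidate by Lemma 2, and it is a prime implicant of $\psi$ by Lemma 1.

Now let $M$ be any prime implicant of $\psi$ that is no longer than some heavy $M_i$. Since $M\models\varphi$, some $P\subseteq M$ is a prime implicant of $\varphi$. This $P$ is heavy, so $P\models\psi$ and hence $P=M$. There are thus at most $2^k-1$ such monomials $M$. Consequently every heavy $M_i$ is kept, and (1) holds as before.

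## 4 Conclusions

Proper learning of $k$-term DNF formulas without false positives needs only one probabilistic fact: the heavy monomials of the target lie inside the $k$-CNF formula determined by the samples. Recovering these monomials and selecting the hypothesis are deterministic steps. The learner has the same inputs and guarantees as the one used for the stegosystem of [3], and it needs only logarithmically many samples in the document length. The embedding procedure and the lower bound for unrestricted DNF formulas discussed in [3] are separate results and have not been treated here.

## References

1. Angluin, D.: Learning k-term DNF formulas using queries and counterexamples. Technical report, Yale University (1987)
2. Blum, A., Singh, M.: Learning functions of k terms. In: Proc. COLT. Morgan Kaufmann (1990)
3. Ernst, M., Liśkiewicz, M., Reischuk, R.: Algorithmic learning for steganography: proper learning of k-term DNF formulas from positive samples. In: ISAAC 2015. LNCS, vol. 9472, pp. 151–162. Springer (2015)
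4. Flammini, M., Marchetti-Spaccamela, A., Kučera, L.: Learning DNF formulae under classes of probability distributions. In: Proc. COLT, pp. 85–92. ACM (1992)
5. Hellerstein, L., Kletenik, D., Sellie, L., Servedio, R.A.: Tight bounds on proper equivalence query learning of DNF. arXiv:1111.1124 (2011)
6. Liśkiewicz, M., Lutter, M., Reischuk, R.: Proper learning of k-term DNF formulas from satisfying assignments. ECCC Report TR17-114 (2017)
7. Ohguro, T., Maruoka, A.: A learning algorithm for monotone k-term DNF. RIMS Kôkyûroku **731**, Kyoto University
8. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. J. ACM **35**(4), 965–984 (1988)
9. Sakai, Y., Maruoka, A.: Learning k-term monotone Boolean formulae. In: ALT 1992. LNCS, vol. 743, pp. 195–207. Springer (1993)
10. Sloan, R.H., Szörényi, B., Turán, G.: On k-term DNF with the largest number of prime implicants. ECCC Report TR05-023 (2005)
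11. Valiant, L.G.: A theory of the learnable. CACM **27**(11), 1134–1142 (1984)
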